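# The sharp real-axis margin for rank completion of singular Hermitian pencils

Claude

*Autonomous unpublished manuscript*

**Abstract.** A singular $n\times n$ Hermitian pencil of normal rank $n-k$ can be made regular by a Hermitian perturbation or projection, determined by a matrix $U\in\mathbb C^{n,k}$ with orthonormal columns. The random eigenvalues created in this way are known to be nonreal for generic $U$. We ask how robust this property can be made, and measure robustness by the *margin* of $U$: its distance to the nearest choice that creates a real or infinite random eigenvalue. If the minimal indices have sum $M\ge1$, then some $U$ has margin at least $\sin\frac{\pi}{4M}$, independently of $n$ and $k$. This constant is optimal in every complex congruence class, and optimal within a factor two in every real congruence class of real symmetric pencils. The corresponding projection preserves the nonzero singular values of the pencil at all real points up to the factor $\sin^2\frac{\pi}{4M}$, which is also optimal for every $M$ and $k$. For a uniformly random $U$, the worst-case expected margin has order $1/(M\sqrt{k(n-k)})$.

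**Key words.** Singular Hermitian pencil, rank-completing perturbation, projection, minimal indices, resultant, pseudospectrum, plank problem.

**AMS subject classifications.** 65F15, 15A22, 15A42, 15B52, 52C17

## 1. Introduction

The subject of this paper is the eigenvalue problem
$$P(\lambda)x=0,\qquad P(\lambda)=A-\lambda B, \tag{1.1}$$
where $A,B\in\mathbb C^{n,n}$ are Hermitian and $P$ has normal rank $n-k<n$. A number $\lambda_0$ is an eigenvalue if $\operatorname{rank}P(\lambda_0)<n-k$. Real eigenvalues play a special role. They carry the sign characteristic, and in linear quadratic control they correspond to the imaginary eigenvalues that can obstruct a stabilizing solution [14]. A numerical method should therefore not produce real eigenvalues that the problem does not have.

The classical approach extracts the regular part by a staircase reduction [16]. Hochstenbach, Mehl, and Plestenjak instead make the pencil regular by a low-rank perturbation or a projection [7, 8], and in [9] they give Hermitian versions of these methods. Let $[U\ W]$ be unitary with $U\in\mathbb C^{n,k}$, let $D(\lambda)$ be a regular Hermitian $k\times k$ pencil, and let $\tau\in\mathbb R\setminus\{0\}$. One solves the eigenvalue problem for
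$$\widetilde P(\lambda)=P(\lambda)+\tau\,UD(\lambda)U^* \tag{1.2}$$
or for
$$W^*P(\lambda)W. \tag{1.3}$$
For generic complex $U$, both pencils retain the *true* eigenvalues of $P$. They also acquire $2M$ *random* eigenvalues, where $M$ is the sum of the minimal indices, and (1.2) has the *prescribed* eigenvalues of $D$ as well. True eigenvalues are recognized by the condition $U^*x=0$ on their right and left eigenvectors. The key result of [9] is that the random eigenvalues are generically nonreal. This matters because right and left eigenvectors coincide at a real point, so a real random eigenvalue would pass the test.

Genericity gives no information on how narrowly the test is failed. We therefore consider the *margin*
$$s(U)=\inf\{\|U^*x\| : \|x\|=1,\ P(\lambda)x=0,\ \lambda\in\mathbb R\text{ not an eigenvalue}\}.$$
This is the largest tolerance at which no kernel vector at a real non-eigenvalue passes the test. It is also the distance from $U$ to the nearest choice that creates a real or infinite random eigenvalue (Remark 3.3), and it controls the conditioning of (1.2) and (1.3) along the whole real axis (Proposition 2.3). It should not be confused with the distance of the random eigenvalues from the axis. Our question is: *how large a margin can always be achieved?*

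For $M\ge1$ we obtain the following answers.

1. Every pencil (1.1) admits a $U$ with $s(U)\ge\sin\frac{\pi}{4M}$. One such choice is any maximizer of a certain resultant.
2. The constant is optimal in the complex congruence class of every pencil. For real symmetric pencils and real congruences, with $U$ still complex, it is optimal within a factor two.
3. The resulting projection reduces the nonzero singular values of $P(\lambda)$, $\lambda\in\mathbb R$, at most by the factor $\sin^2\frac{\pi}{4M}\ge 1/(2M^2)$. For suitable pencils with minimal indices $M,0,\dots,0$, no projection improves on this by more than an arbitrarily small amount.
4. For the uniformly random $U$ proposed in [9], the worst-case expected margin in each congruence class has order $1/(M\sqrt{k(n-k)})$.

The closest earlier work on these methods is by Kressner and Plestenjak [12], who build on the weak condition numbers of [13]. They bound in probability the condition number of a fixed simple eigenvalue, for independent left and right random matrices. Our bounds concern the Hermitian methods and hold at all real points at once.

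Our proof of the first result borrows an idea from plank problems: a polynomial on a sphere attains its maximum modulus far from its zeros. The idea is due to Ortega-Moreno [15] and Zhao [18], and was stated for general polynomials by Glazyrin, Karasev, and Polyanskii [5]. For $k=1$, our lower bound follows by applying [5, Thm. 1.1] to the resultant, whose nonvanishing is the key step in [9, Lemma 3.4]. Our extremal examples realize the extremal configuration of Fejes Tóth's zone problem [11] as a limit of kernels of pencils. The iteration in Section 3 is in the spirit of maximal volume pivoting [6]. See also [3], where a potential is increased by rank-one steps to regularize the standard eigenvalue problem.

Section 2 relates the margin to conditioning. Section 3 proves the lower bound and Section 4 its sharpness. Section 5 treats random $U$, Section 6 covers other symmetry structures, and Section 7 concludes.

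## 2. Preliminaries

We use the Euclidean and spectral norms, order singular values decreasingly, and put $\widehat{\mathbb R}=\mathbb R\cup\{\infty\}$. Let $\mathbb U$ be the set of matrices in $\mathbb C^{n,k}$ with orthonormal columns. For $U\in\mathbb U$, the matrix $W$ always completes $U$ to a unitary matrix.

The left and right minimal indices of $P$ are the same numbers $m_1,\dots,m_k$. With $M=m_1+\dots+m_k$, we therefore have $n\ge 2M+k$. If $M=0$, then $A$ and $B$ have a common kernel of dimension $k$, and an orthonormal basis of it has margin $1$. From now on $M\ge1$, and
$$\varphi_M:=\frac{\pi}{4M}.$$

The Kronecker canonical form [4] provides a polynomial matrix $N(\lambda)=[N_1(\lambda)\ \dots\ N_k(\lambda)]$ with $PN=0$ and $\deg N_i=m_i$, *whose $M+k$ coefficient vectors are linearly independent*. It can be chosen real if $P$ is real. Let $N(\infty)$ consist of the leading coefficients of the columns, and put $\mathcal N(\lambda)=\operatorname{range}N(\lambda)$. This $k$-dimensional space depends continuously on $\lambda\in\mathbb C\cup\{\infty\}$. It equals $\ker P(\lambda)$ when $\lambda$ is not an eigenvalue.

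For a $k$-dimensional subspace $\mathcal X$, let
$$s(U,\mathcal X)=\min\{\|U^*x\|:x\in\mathcal X,\ \|x\|=1\}.$$
This function is continuous in both arguments, so
$$s(U)=\min_{\lambda\in\widehat{\mathbb R}}s(U,\mathcal N(\lambda)).$$
We write $s_{\rm opt}(P)=\max_{U\in\mathbb U}s(U)$. The polynomial
$$p_U(\lambda)=\det\big(U^*N(\lambda)\big)$$
has degree at most $M$, and its coefficient of $\lambda^M$ is $\det(U^*N(\infty))$. For generic $U$, its zeros and their conjugates are the random eigenvalues [9, Lemma 3.4 and Thm. 3.5]. Regarding $p_U$ as having formal degree $M$, we see that $s(U)=0$ exactly when $p_U$ has a zero in $\widehat{\mathbb R}$.

We need two classical results. The ordered eigenvalues of a Hermitian matrix are denoted by $\mu_j$.

**Theorem 2.1** (Ostrowski; see [10, Thm. 4.5.9]). *If $H$ is Hermitian and $X$ is nonsingular, then $\mu_j(XHX^*)=\theta_j\mu_j(H)$ with $\sigma_{\min}(X)^2\le\theta_j\le\|X\|^2$.*

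**Theorem 2.2** (Bernstein–Szegő; see [2, Sec. 5.1]). *If $T$ is a real trigonometric polynomial of degree at most $d$ with $|T|\le1$, then $(T')^2+d^2T^2\le d^2$. Consequently, $\arcsin T$ is Lipschitz with constant $d$.*

For real $\lambda$, let $Z$ and $Y$ be orthonormal bases of $\mathcal N(\lambda)$ and $\mathcal N(\lambda)^\perp$, and put $H=Y^*P(\lambda)Y$. Then $P(\lambda)=YHY^*$. The eigenvalues of $H$ are those of the matrix $P(\lambda)$ with $k$ zeros removed.

**Proposition 2.3.** *Let $s(U)=\sin\varphi$ with $0<\varphi\le\pi/2$, and let $\lambda\in\mathbb R$.*

1. *We have $\mu_j(W^*P(\lambda)W)=\theta_j\mu_j(H)$ with $\sin^2\varphi\le\theta_j\le1$.*
2. *We have $\mu_j(\widetilde P(\lambda))=\theta_j\mu_j(H\oplus\tau D(\lambda))$ with $1-\cos\varphi\le\theta_j\le1+\cos\varphi$.*
3. *Let $\lambda$ be a simple eigenvalue, and let $\gamma$ be the maximum of $|x^*Bx|$ over unit vectors in $\ker P(\lambda)$. Then $\ker P(\lambda)\cap\ker U^*$ is spanned by a unit vector $\hat x$, and $\gamma\sin^2\varphi\le|\hat x^*B\hat x|\le\gamma$.*

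*Proof.* Since $[Z\ Y]^*[U\ W]$ is unitary,
$$\sigma_{\min}(Y^*W)=\sigma_{\min}(Z^*U)\ge\sin\varphi,\qquad \|Y^*U\|\le\cos\varphi .$$

1) Apply Theorem 2.1 to $W^*P(\lambda)W=(W^*Y)H(W^*Y)^*$.

2) We have $\widetilde P(\lambda)=[Y\ U]\,(H\oplus\tau D(\lambda))\,[Y\ U]^*$. The eigenvalues of $[Y\ U]^*[Y\ U]$ differ from $1$ by at most $\|Y^*U\|$, so Theorem 2.1 applies again.

3) Write $\ker P(\lambda)=\mathcal N(\lambda)\oplus\operatorname{span}(x_0)$ with a unit vector $x_0\perp\mathcal N(\lambda)$. As $U^*$ is injective on $\mathcal N(\lambda)$, the intersection is one-dimensional. Differentiating $PN=0$ gives $BN=PN'$. Hence $x^*Bx=|x_0^*x|^2\,x_0^*Bx_0$ on $\ker P(\lambda)$, and $\gamma=|x_0^*Bx_0|$. Finally, $\hat x\in\operatorname{range}W$ gives $|x_0^*\hat x|=\|Y^*\hat x\|\ge\sin\varphi$. ∎

**Remark 2.4.** Up to a common scaling factor, $1/|\hat x^*B\hat x|$ is the condition number of $\lambda$ in (1.3), and also in (1.2) if $\lambda$ is not prescribed. The number $1/\gamma$ governs its weak condition number in (1.1); see [12, 13]. Thus regularization costs at most a factor $s(U)^{-2}$.

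By part 1, the same factor bounds the growth of the real pseudospectra. More precisely, define
$$\rho(U)=\inf\left\{\frac{\sigma_{\min}(W^*P(\lambda)W)}{\sigma_{n-k}(P(\lambda))}:\lambda\in\mathbb R\text{ not an eigenvalue}\right\}.$$
Then $\rho(U)\ge s(U)^2$.

## 3. Rank completions with a guaranteed margin

The condition $s(U)>0$ consists of one condition for each real $\lambda$. We encode all of them in a single polynomial. For $U\in\mathbb C^{n,k}$, write $p_U=f+ig$ with real polynomials $f,g$ of formal degree $M$. Let $R(U)\in\mathbb R$ be the determinant of their $2M\times2M$ Sylvester matrix.

**Lemma 3.1.**

1. *If $U\in\mathbb U$ and $s(U)=0$, then $R(U)=0$.*
2. *$R(UG)=|\det G|^{2M}R(U)$ for all $G\in\mathbb C^{k,k}$.*
3. *$R$ is a homogeneous polynomial of degree $2M$ in the real and imaginary parts of each single column of $U$.*
4. *$R_{\max}:=\max_{U\in\mathbb U}|R(U)|$ is positive.*

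*Proof.* 1) The polynomials $f$ and $g$ have a common zero in $\widehat{\mathbb R}$.

2) We have $p_{UG}=\overline{\det G}\,p_U$. Multiplying $p_U$ by $\alpha+i\beta$ multiplies the Sylvester matrix from the left by $\left[\begin{smallmatrix}\alpha&-\beta\\ \beta&\alpha\end{smallmatrix}\right]\otimes I_M$, whose determinant is $(\alpha^2+\beta^2)^M$.

3) Every entry of the Sylvester matrix is real-linear in each column of $U$.

4) The coefficient vectors of $N$ are independent, so there is a $U\in\mathbb C^{n,k}$ with $U^*N(\lambda)=\operatorname{diag}((\lambda-i)^{m_j})$. Then $f\pm ig=(\lambda\mp i)^M$. Hence $f$ and $g$ have no common zero, finite or infinite, and $R(U)\ne0$. Now orthonormalize $U$ and use 2). ∎

The total degree of $R$ is $2Mk$. To obtain a bound free of $k$, we move only one column at a time.

Let $U\in\mathbb U$, $\lambda_0\in\widehat{\mathbb R}$, and let $x\in\mathcal N(\lambda_0)$ be a unit vector with $\|U^*x\|=\sin\varphi_0$, where $0\le\varphi_0<\pi/2$. After multiplying $U$ from the right by a unitary matrix, we may assume that $U=[u\ U_2]$ and $U^*x=\sin\varphi_0\,e_1$. Then $x=\sin\varphi_0\,u+\cos\varphi_0\,w$ with a unit vector $w\perp\operatorname{range}U$. Define
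$$U(\varphi)=[\,\cos\varphi\,u-\sin\varphi\,w\quad U_2\,]\in\mathbb U. \tag{3.1}$$

**Lemma 3.2.** *We have $s(U(\varphi_0))=0$. If $\varphi_0\le\varphi_M$, then*
$$|R(U)|\le\sin(2M\varphi_0)\,\max_\varphi|R(U(\varphi))|.$$

*Proof.* By construction $U(\varphi_0)^*x=0$. By Lemma 3.1, $T(\varphi)=R(U(\varphi))$ is a real trigonometric polynomial of degree at most $2M$, with $T(0)=R(U)$ and $T(\varphi_0)=0$. If $T\not\equiv0$, then Theorem 2.2 gives
$$\arcsin\frac{|T(0)|}{\max|T|}\le2M\varphi_0\le\frac\pi2 .\qquad∎$$

**Remark 3.3.** For $U,V\in\mathbb U$ we have $|s(U)-s(V)|\le\|UU^*-VV^*\|$. Also $s(U)<1$, since $\mathcal N$ is not constant. Applying (3.1) to a pair $(\lambda_0,x)$ that attains $s(U)$ therefore shows that
$$s(U)=\min\{\|UU^*-VV^*\|:V\in\mathbb U,\ s(V)=0\}.$$

**Theorem 3.4.** *Let $P$ be a singular Hermitian pencil whose minimal indices have sum $M\ge1$. If $U\in\mathbb U$ satisfies $|R(U)|\ge cR_{\max}$ with $0<c\le1$, then*
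$$s(U)\ge\sin\frac{\arcsin c}{2M}.$$
*In particular, every maximizer of $|R|$ on $\mathbb U$ satisfies*
$$s(U)\ge\sin\frac{\pi}{4M},\qquad \rho(U)\ge\sin^2\frac{\pi}{4M}\ge\frac1{2M^2}.$$

*Proof.* Write $s(U)=\sin\varphi_0$. If $\varphi_0\ge\varphi_M$, the first bound is clear. Otherwise, Lemma 3.2 applied to a minimizing pair $(\lambda_0,x)$ gives $c\le\sin(2M\varphi_0)$. The bounds on $\rho$ follow from Remark 2.4 and the concavity of the sine. ∎

Since $s$ is continuous, $U$ can be moved into the generic sets of [9] with an arbitrarily small loss.

**Example 3.5.** The $3\times3$ pencil in [9, Sec. 5] has $N(\lambda)=[0,\lambda,1]^\top$ and $M=1$. The vector $[1+i,\,1+2i,\,1+3i]^\top$ used there has, after normalization, the margin $\big((15-\sqrt{221})/34\big)^{1/2}\approx0.063$. Here $|R(u)|=|\operatorname{Im}(\bar u_2u_3)|$. This is maximal for $u=[0,1,i]^\top/\sqrt2$, whose margin is $1/\sqrt2=\sin\frac\pi4$.

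A global maximizer is not needed to come close to the bound. Fix $0<\eta<1$ and consider the following iteration.

- Draw $U$ from the uniform (Haar) distribution on $\mathbb U$.
- While $s(U)<\sin((1-\eta)\varphi_M)$, form (3.1) from a minimizing pair $(\lambda_0,x)$, and replace $U$ by a matrix $U(\varphi)$ that maximizes $|R(U(\varphi))|$.

**Theorem 3.6.** *The iteration stops almost surely. The expected number of replacements is at most $\eta^{-2}Mk\log(8n)$.*

*Proof.* By Lemma 3.2, each replacement multiplies $|R|$ by at least $1/\cos(\eta\pi/2)\ge e^{\eta^2}$. It thus suffices to show that the starting matrix $U_0$ satisfies
$$\mathbb E\log\frac{R_{\max}}{|R(U_0)|}\le Mk\log(8n). \tag{3.2}$$

Let $F$ be a real homogeneous polynomial of degree $2M$ on $\mathbb R^{2n}$, and let $e$ be a unit vector with $F(e)\ne0$. Write a standard Gaussian vector as $te+y$ with $y\perp e$. For fixed $y$,
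$$F(te+y)=F(e)\prod_{j=1}^{2M}(t-z_j),\qquad z_j\in\mathbb C .$$
Each $|t-z_j|$ is stochastically at least $|t|$, and $\mathbb E\log t^2=-1.27\ldots>-\log4$. Hence
$$\mathbb E\log|F(te+y)|\ge\log|F(e)|-M\log4 .$$

Let $X=[X_1\ \dots\ X_k]\in\mathbb C^{n,k}$ have independent standard Gaussian real and imaginary parts. Replacing the columns of a maximizer by those of $X$ one at a time gives
$$\mathbb E\log|R(X)|\ge\log R_{\max}-Mk\log4 .$$
The orthonormal factor $U_0$ in the QR decomposition of $X$ is uniformly distributed. By Lemma 3.1 and Hadamard's inequality,
$$|R(X)|\le|R(U_0)|\prod_j\|X_j\|^{2M}.$$
Since $\mathbb E\log\|X_j\|^2\le\log(2n)$, we obtain (3.2). ∎

**Remark 3.7.** Theorem 3.6 counts steps in exact arithmetic, and we make no claim about rounding errors. We note that $|R|$ can be evaluated without knowing $N$. Fix a real non-eigenvalue $\lambda_0$. In the notation of Section 2,
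$$|\det W^*P(\lambda_0)W|=|\det H|\,|\det U^*Z|^2,$$
which is a constant multiple of $|p_U(\lambda_0)|^2$. Suppose that $p_U$ has $M$ finite zeros $\alpha_i\neq\lambda_0$. The product formula for the resultant then gives
$$|R(U)|=C\,|\det W^*P(\lambda_0)W|^M\prod_{i,j=1}^M\frac{|\alpha_i-\bar\alpha_j|}{|\lambda_0-\alpha_i|\,|\lambda_0-\alpha_j|},$$
with $C$ independent of $U$. For generic $U$, the $\alpha_i$ are the random eigenvalues of (1.2) whose right eigenvectors satisfy $U^*x=0$.

## 4. Sharpness

We show that the kernel of a pencil can wind densely enough to force the constant of Theorem 3.4. The angle between two complex lines, spanned by unit vectors $z$ and $v$, is $\arccos|v^*z|$. In $\mathbb C^2$ its sine is $|\det[z\ v]|$. Put $\omega=e^{i\pi/M}$ and
$$\mathcal V=\{[\cos\theta,\ \omega^j\sin\theta]^\top:\theta\in\mathbb R,\ j=1,\dots,M\}.$$
On the Riemann sphere, this set consists of $M$ equally spaced great circles through the poles.

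**Lemma 4.1.** *Every nonzero $z\in\mathbb C^2$ makes an angle of at most $\varphi_M$ with some $v\in\mathcal V$.*

*Proof.* Up to scaling, $z=[\cos\theta,\ e^{i\psi}\sin\theta]^\top$. As the sign of $\theta$ is free, we can arrange that $|\psi-j\pi/M|\le\pi/(2M)$ for some $j\in\{1,\dots,M\}$. For $v=[\cos\theta,\ \omega^j\sin\theta]^\top$ we get
$$|\det[z\ v]|=|\sin2\theta|\,\Big|\sin\frac{\psi-j\pi/M}{2}\Big|\le\sin\varphi_M .\qquad∎$$

Identify $\mathbb C^2$ with $E=\operatorname{span}(e_1,e_{k+1})\subset\mathbb C^n$, and write $z_E$ for the orthogonal projection of $z$ onto $E$. Put
$$\mathcal X_0=\operatorname{span}(e_2,\dots,e_k),\qquad \mathcal X_v=\operatorname{span}(v)\oplus\mathcal X_0,\qquad s_0(U)=\min_{v\in\mathcal V}s(U,\mathcal X_v).$$

**Lemma 4.2.** *There are nonsingular matrices $S_\delta$, $\delta>0$, such that the margins $s_\delta$ of the pencils $S_\delta^*PS_\delta$ satisfy*
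$$\limsup s_\delta(U_\delta)\le s_0(U)\quad\text{whenever }\delta\to0\text{ and }U_\delta\to U.$$

*Proof.* Partition $\{1,\dots,M\}$ into sets $J_i$ with $|J_i|=m_i$, and expand in partial fractions:
$$\frac{N_i(\lambda)}{\prod_{j\in J_i}(\lambda-j)}=a_i+\sum_{j\in J_i}\frac{b_j}{\lambda-j},\qquad i=1,\dots,k .$$
The $k+M$ vectors $a_i,b_j$ span the same space as the coefficients of $N$, so they are independent. Since $n\ge k+M+1$, there is a nonsingular matrix $C_\delta$ with
$$C_\delta a_1=e_1-\frac1\delta\sum_{i=2}^ke_i,\qquad C_\delta a_i=\frac{e_i}\delta\quad(i\ge2),\qquad C_\delta b_j=\delta\,(\omega^je_{k+1}+\delta e_{k+1+j}).$$
Take $S_\delta=C_\delta^{-1}$. The kernel spaces of $S_\delta^*PS_\delta$ are then $C_\delta\mathcal N(\lambda)$.

Given $x=\sum_{i=1}^kx_ie_i$, put $c_1=x_1$ and $c_i=x_1+\delta x_i$ for $i\ge2$. Then $\sum_ic_iC_\delta a_i=x$. For $\lambda\notin\{1,\dots,M\}$, the space $C_\delta\mathcal N(\lambda)$ therefore consists of the vectors
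$$x+\sum_{i=1}^kc_i\sum_{j\in J_i}\frac{\delta}{\lambda-j}\,(\omega^je_{k+1}+\delta e_{k+1+j}).$$
Fix $j$ and a real $t\ne0$, and evaluate at the real point $\lambda=j+\delta/t$. As $\delta\to0$, the displayed vector tends to $x+t\,x_1\omega^je_{k+1}$. Hence the kernel space tends to $\mathcal X_v$, where $v$ is parallel to $[1,\ t\omega^j]^\top$. These $v$ are dense in $\mathcal V$, so the continuity of $s(\cdot,\cdot)$ finishes the proof. ∎

**Theorem 4.3.** *Let $P$ be a singular Hermitian pencil whose minimal indices have sum $M\ge1$.*

1. *With $S$ ranging over the nonsingular complex matrices,*
$$\inf_S s_{\rm opt}(S^*PS)=\sin\frac{\pi}{4M}.$$
2. *If $P$ is real and $S$ ranges over the nonsingular real matrices, then*
$$\sin\frac{\pi}{4M}\le\inf_S s_{\rm opt}(S^\top PS)\le\sin\frac{\pi}{2M}.$$

*Proof.* The lower bounds are Theorem 3.4. For the upper bounds we use the following observation. Suppose a unit vector $z\in\ker U^*$ has distance $d<1$ from $\mathcal X$. Then its normalized projection onto $\mathcal X$ has distance $d$ from $\operatorname{span}(z)$, so $s(U,\mathcal X)\le d$.

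1) By Lemma 4.2 and the compactness of $\mathbb U$, it suffices to prove $s_0(U)\le\sin\varphi_M$ for all $U$. The space $E\oplus\mathcal X_0$ has dimension $k+1$, so it contains a unit vector $z\in\ker U^*$. By Lemma 4.1, some $\mathcal X_v$ has distance at most $\|z_E\|\sin\varphi_M$ from $z$.

2) The case $M=1$ is trivial. For $M\ge2$ we have $n\ge k+M+2$. Repeat the proof of Lemma 4.2 with a real $N$ and a real $C_\delta$, now taking
$$C_\delta b_j=\delta\,(w_j+\delta e_{k+2+j}),\qquad w_j=\cos\tfrac{j\pi}M\,e_{k+1}+\sin\tfrac{j\pi}M\,e_{k+2}.$$
The limit spaces become $\operatorname{span}(\cos\theta\,e_1+\sin\theta\,w_j)\oplus\mathcal X_0$.

The intersection of $\ker U^*$ with $\operatorname{span}(e_1,\dots,e_{k+2})$ has real dimension at least four. It therefore contains a unit vector $z$ whose entries $z_1,z_{k+1},z_{k+2}$ are real. The real vector $z_{k+1}e_{k+1}+z_{k+2}e_{k+2}$ has distance at most $\sin\frac{\pi}{2M}$ from one of the lines $\mathbb Rw_j$. Hence $z$ has at most this distance from a limit space. ∎

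Theorem 4.3 does not yet show that the bound on $\rho$ is sharp. The inequality $\rho\ge s^2$ can be strict, and $P(\lambda)$ is indefinite, so a good projection might profit from cancellation. The next construction rules this out.

**Theorem 4.4.** *Let $M,k\ge1$ and $c>\sin^2\frac{\pi}{4M}$. There is a Hermitian pencil of size $2M+k$, with minimal indices $M,0,\dots,0$, such that $\rho(U)<c$ for every $U\in\mathbb U$.*

*Proof.* We treat $k=1$ in Steps 1–4 and general $k$ in Step 5.

*Step 1: the pencil.* Put
$$a(\lambda)=\prod_{j=1}^M(\lambda-j)\cdot\Big[\,1,\ \ \delta\sum_{j=1}^M\frac{\omega^j}{\lambda-j}\,\Big]^\top .$$
This polynomial vector has degree $M$ and coprime entries. At $\lambda=j+\delta/t$, its direction tends to that of $[1,\ t\omega^j]^\top$ as $\delta\to0$. By Lemma 4.1 and compactness, we can fix $\delta>0$ so small that
$$\text{for each unit }y\in\mathbb C^2\text{ there is }\lambda\in\mathbb R\text{ with }|a(\lambda)^*y|^2<c\,\|a(\lambda)\|^2. \tag{4.1}$$

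Let $q$ be monic of degree $2M-1$ with distinct real zeros $\xi_j$. Put
$$F=[a(\xi_1)\ \dots\ a(\xi_{2M-1})],\qquad \Lambda(\lambda)=\operatorname{diag}\big(q'(\xi_j)(\xi_j-\lambda)\big).$$
Partial fractions give, for real $\lambda$,
$$\frac{a(\lambda)a(\lambda)^*}{q(\lambda)}=K(\lambda)-F\Lambda(\lambda)^{-1}F^*,$$
where $K$ is a Hermitian $2\times2$ pencil. For $t\ge1$ define
$$P_t(\lambda)=\begin{bmatrix}K(\lambda)&tF\\ tF^*&t^2\Lambda(\lambda)\end{bmatrix}=S_tP_1(\lambda)S_t,\qquad S_t=\operatorname{diag}(I_2,tI).$$
The Schur complement $aa^*/q$ has rank one, so the normal rank is $2M$.

Let $v(\lambda)=[-\bar a_2(\lambda),\ \bar a_1(\lambda)]^\top$, where the bar conjugates coefficients. Then $a^*v=0$ on $\mathbb R$. Hence
$$N=\begin{bmatrix}v\\-\Lambda^{-1}F^*v\end{bmatrix}$$
is a polynomial null vector of $P_1$, of degree $M$ and without zeros. The minimal index is thus $M$. As the size is $2M+1$, the pencils $P_t$ have no eigenvalues.

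*Step 2: singular values as $t\to\infty$.* Let $\lambda$ be real with $q(\lambda)\ne0$. Block elimination, by a congruence that tends to $I$, transforms $P_t(\lambda)$ into $(aa^*/q)\oplus t^2\Lambda$. Hence
$$\sigma_{2M}(P_t(\lambda))\to\|a(\lambda)\|^2/|q(\lambda)|. \tag{4.2}$$
At $\lambda=\xi_j$, we eliminate the $2M-2$ nonzero diagonal entries of $t^2\Lambda$ in the same way. What remains is a block
$$\begin{bmatrix}K_j&t\,a(\xi_j)\\ t\,a(\xi_j)^*&0\end{bmatrix}$$
with $K_j$ independent of $t$. Two of its singular values tend to infinity, so
$$\sigma_{2M}(P_t(\xi_j))\to\infty. \tag{4.3}$$

*Step 3: a good projection has a special form.* Suppose that, along a sequence $t\to\infty$, there are unit vectors $u_t$ with $\rho(u_t)\ge c$ for $P_t$. Let $\hat u_t=\left[\begin{smallmatrix}g_t\\h_t\end{smallmatrix}\right]$, with $g_t\in\mathbb C^2$, be a unit vector parallel to $S_t^{-1}u_t$. For a vector $x$, denote its first two entries by $x^{(1)}$. For real $\lambda$, $\beta\in\mathbb C$, and $f\in\mathbb C^2$ we claim:
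$$\hat u_t^*x=0,\quad P_1(\lambda)x=\begin{bmatrix}f\\0\end{bmatrix}+\beta\hat u_t\quad\Longrightarrow\quad c\,\sigma_{2M}(P_t(\lambda))\,\|x^{(1)}\|\le\|f\|. \tag{4.4}$$
Indeed, $S_t^{-1}x$ is orthogonal to $u_t$ and has norm at least $\|x^{(1)}\|$. Moreover, $P_t(\lambda)S_t^{-1}x$ has distance at most $\|f\|$ from $\operatorname{span}(u_t)$. So (4.4) follows from the definition of $\rho$.

Apply (4.4) at $\lambda=\xi_j$ to
$$x=(\hat u_t^*N(\xi_j))\,e_{2+j}-\bar h_{t,j}\,N(\xi_j).$$
Here $\beta=0$, the vector $f=(\hat u_t^*N(\xi_j))\,a(\xi_j)$ is bounded, and $x^{(1)}=-\bar h_{t,j}\,v(\xi_j)$. By (4.3), $h_{t,j}\to0$ for every $j$. Passing to a subsequence, we have $h_t\to0$ and $g_t\to g$ with $\|g\|=1$.

*Step 4: the contradiction.* Let $y\in\mathbb C^2$ be a unit vector orthogonal to $g$. Fix a real $\lambda$ with $q(\lambda)\ne0$ and $g^*v(\lambda)\ne0$; this excludes only finitely many points. Put $\beta=g^*aa^*y/q$ and
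$$x_t=\begin{bmatrix}y\\ \Lambda^{-1}(\beta h_t-F^*y)\end{bmatrix}-\nu_tN,$$
where $\nu_t$ is chosen so that $\hat u_t^*x_t=0$. Then $\nu_t\to g^*y/g^*v=0$, so $x_t^{(1)}\to y$. The equation in (4.4) holds with
$$f_t=\frac{aa^*y}{q}+\beta F\Lambda^{-1}h_t-\beta g_t\ \longrightarrow\ (I-gg^*)\frac{aa^*y}{q}=\frac{|a^*y|^2}{q}\,y .$$
Now (4.2) and (4.4) give $c\,\|a(\lambda)\|^2\le|a(\lambda)^*y|^2$. By continuity this holds for all real $\lambda$, contradicting (4.1). Hence $P_t$ has the required property for all large $t$.

*Step 5: general $k$.* Take $P_t\oplus0_{k-1}$. The first $2M+1$ rows of any $W$ factor as $QG$, where $Q$ has $2M$ orthonormal columns and $G$ is square with $\|G\|\le1$. Then
$$\sigma_{\min}\big(W^*(P_t\oplus0)W\big)\le\sigma_{\min}(Q^*P_tQ),$$
and the case $k=1$ applies. ∎

## 5. Random rank completions

We now compare the optimal choice with a uniformly distributed $U\in\mathbb U$. Put $\kappa=k(n-k)$. For a fixed $k$-dimensional subspace $\mathcal X$, the law of the smallest singular value of a corner of a Haar unitary matrix [1, App. C] gives
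$$\mathbb P\big(s(U,\mathcal X)>\varepsilon\big)=(1-\varepsilon^2)^\kappa,\qquad0\le\varepsilon\le1. \tag{5.1}$$
In particular, $\mathbb E\,s(U)\le(\kappa+1)^{-1/2}$ for every pencil, so a random choice never has a dimension-free margin.

**Theorem 5.1.** *Let $P$ be a singular Hermitian pencil whose minimal indices have sum $M\ge1$, and let $U$ be uniformly distributed on $\mathbb U$.*

1. *For all $\varepsilon>0$, we have $\mathbb P(s(U)\le\varepsilon)\le7M\sqrt\kappa\,\varepsilon$. Hence $\mathbb E\,s(U)\ge1/(14M\sqrt\kappa)$.*
2. *Some pencil congruent to $P$ satisfies $\mathbb E\,s(U)\le5/(M\sqrt\kappa)$.*

*Proof.* 1) Put $\lambda=\cot\theta$ with $0\le\theta\le\pi$. Choose a smooth orthonormal basis $Z(\theta)$ of $\mathcal N(\cot\theta)$ with $Z^*Z'=0$. We first show that
$$\int_0^\pi\|Z'\|_F\,d\theta\le\sqrt2\,\pi M, \tag{5.2}$$
by the integral-geometric argument used for Spijker's lemma [17].

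Let $\zeta$ be the exterior product of the columns of $Z$. The curve $\zeta\zeta^*$ lies on the Frobenius unit sphere in a real space of Hermitian matrices, and it has speed $\sqrt2\|Z'\|_F$. The vector $\zeta$ is parallel to a vector of homogeneous polynomials of degree $M$ in $(\cos\theta,\sin\theta)$. So a hyperplane through the origin that does not contain the curve meets it for at most $2M$ values $\theta\in[0,\pi)$. By Crofton's formula, the length is $\pi$ times the mean number of intersections. This proves (5.2).

The function $f(\theta)=\sigma_{\min}(U^*Z(\theta))$ is Lipschitz. For fixed $\theta$, it is almost surely a simple singular value in $(0,1)$. Let $a$ and $b$ be its right and left singular vectors. Then $Ub=fZa+\sqrt{1-f^2}\,w$ with a unit vector $w\perp\operatorname{range}Z$, and
$$f'=\operatorname{Re}(b^*U^*Z'a)=\sqrt{1-f^2}\,\operatorname{Re}(w^*Z'a).$$
The law of $U$ is invariant under the unitary groups of $\operatorname{range}Z$ and of its complement. Given $f$, the matrix $wa^*$ is therefore distributed as if $w$ and $a$ were independent uniform unit vectors. Thus
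$$\mathbb E\big(|f'|\ \big|\ f\big)\le\|Z'\|_F/\sqrt{2\kappa}.$$
By (5.1), we also have $\mathbb P(f\le2\varepsilon)\le4\kappa\varepsilon^2$.

If $s(U)\le\varepsilon$ and $f(0)=f(\pi)>2\varepsilon$, then $f$ crosses $[\varepsilon,2\varepsilon]$ at least twice, so $\int|f'|\,\mathbf 1_{f\le2\varepsilon}\,d\theta\ge2\varepsilon$. Markov's inequality and (5.2) yield
$$\mathbb P(s(U)\le\varepsilon)\le4\kappa\varepsilon^2+2\pi M\sqrt\kappa\,\varepsilon .$$
This is at most $7M\sqrt\kappa\,\varepsilon$ whenever the latter number is at most $1$. Integration gives the bound on the expectation.

2) For $M=1$, use (5.1). Let $M\ge2$. By Lemma 4.2 and Fatou's lemma, it suffices to prove $\mathbb E\,s_0(U)\le4/(M\sqrt\kappa)$.

Almost surely, the spaces $\operatorname{range}U\cap\mathcal X_0^\perp$ and $\ker U^*\cap(E\oplus\mathcal X_0)$ are lines, spanned by unit vectors $y$ and $z$, and $z_E\neq0$. By invariance, these lines are uniformly distributed in $\mathcal X_0^\perp$ and $E\oplus\mathcal X_0$. Hence
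$$\mathbb E\|y_E\|^2=\frac2{n-k+1},\qquad\mathbb E\|z_E\|^2=\frac2{k+1}. \tag{5.3}$$

Complete $\hat z=z_E/\|z_E\|$ to an orthonormal basis $\hat z,\ell$ of $E$. The space $U^*\mathcal X_0$ is the orthogonal complement of $U^*y$ in $\mathbb C^k$. So there is an $x_1\in\ell+\mathcal X_0$ with
$$\|U^*x_1\|=|y^*\ell|\le\|y_E\|.$$
Choose the phase of $\ell$ so that $z^*x_1\ge0$.

By Lemma 4.1, some $v\in\mathcal V$ makes an angle of at most $\varphi_M$ with $\cos\varphi_M\,\hat z+\sin\varphi_M\,\ell$. As $M\ge2$, this $v$ is parallel to $\hat z+t\ell$ for some $t\in\mathbb C$. The angle condition reads
$$|t|^2\le\tan(2\varphi_M)\operatorname{Re}t .$$
Thus $\operatorname{Re}t\ge0$ and $|t|\le\tan(2\varphi_M)\le2/M$.

The vector $x=z/\|z_E\|+tx_1$ lies in $\mathcal X_v$. It satisfies $\|x\|\ge1/\|z_E\|$ and $\|U^*x\|\le|t|\,\|y_E\|$. Therefore
$$s_0(U)\le\frac2M\,\|y_E\|\,\|z_E\|.$$
The claim now follows from (5.3) and the Cauchy–Schwarz inequality. ∎

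## 6. Other symmetry structures

The reductions in [9, Sec. 5] transfer our bounds on the margin to related pencils. A $*$-even or $*$-odd pencil becomes Hermitian when one coefficient is multiplied by $i$, and a skew-Hermitian pencil when both are. For a $*$-palindromic pencil, the substitution $\lambda=(\mu-i)/(\mu+i)$ gives
$$(\mu+i)(A-\lambda A^*)=i\big((A+A^*)-\mu\,i(A-A^*)\big).$$
The $*$-anti-palindromic case follows by replacing $\lambda$ with $-\lambda$.

These operations commute with congruence, keep the minimal indices, and only reparametrize $\mathcal N(\lambda)$. Hence the bound $s_{\rm opt}\ge\sin\frac{\pi}{4M}$, part 1 of Theorem 4.3, and Theorem 5.1 hold for all these structures. The margin is then taken over the extended imaginary axis for $*$-even and $*$-odd pencils, over $\widehat{\mathbb R}$ for skew-Hermitian pencils, and over the unit circle for the two palindromic structures.

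## 7. Conclusions

For a singular Hermitian pencil with $M\ge1$, the absence of real random eigenvalues can always be secured with margin $\sin\frac{\pi}{4M}$. The canonical form of the pencil allows no better guarantee. The worst-case cost of an optimally chosen Hermitian projection, measured by the smallest singular value along the real axis, is exactly the factor $\sin^2\frac{\pi}{4M}$. A random choice loses a further factor of order $\sqrt{k(n-k)}$ in the worst-case margin, and one-column rotations recover this loss.

Our estimates concern the real axis only and do not bound the condition numbers of nonreal true eigenvalues. The exact constant for real symmetric pencils, which Theorem 4.3 determines within a factor two, remains open.
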